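\documentclass{article}
\usepackage{amssymb,amsmath}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\lova}{Lov\'asz }
\newcommand{\cost}{\mathop{\rm cost}\nolimits}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}

\title{Recovering Level Sets with Submodular Functions:\\ Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when regularization by the \lova extension of a submodular function recovers the level sets of a vector of $\rb^p$ observed in Gaussian noise. The known sufficient condition is a linear isoperimetric inequality, and it may overestimate the required signal-to-noise ratio by nearly $\sqrt p$. We replace it by a combinatorial condition based on the cost of shattering disjoint sets. For every submodular function and every configuration of level sets, the new condition is necessary and sufficient up to a factor of order $(\log p)^{5/2}$, and this factor cannot be lowered below $(\log p)^{3/4}$. The main step is a combinatorial estimate of the expected dual norm of a Gaussian vector, which does not require symmetry. We apply the result to clustering and to the total variation on graphs. For a straight edge in an image, the required contrast drops from $\sqrt{\log p}$ to $p^{-1/4}$, which is tight up to logarithmic factors.
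\end{abstract}

\section{Introduction}

Many estimation problems involve vectors that take few distinct values. Convex penalties such as the total variation~\cite{fused} produce estimates of this kind, and one would like to know when they tie together exactly the right variables. Bach~\cite{bach} placed these penalties in a common framework, the \lova extensions of submodular functions which vanish on the empty and full sets, and gave a sufficient condition for the recovery of \emph{level sets}. That condition identifies the configurations that can be recovered as the noise vanishes. It does not determine \emph{how much} noise can be tolerated.

Later work has gone in two directions. Recovery has been analyzed for particular penalties, such as the total variation on chains, trees and graphs~\cite{qian,ortelli,sharpnack} and convex clustering~\cite{sun}; sharp elementwise error bounds are also available on the two-dimensional grid~\cite{zhang}. For general polyhedral or partly smooth penalties, irrepresentability conditions are known to govern recovery at small noise~\cite{vaiter,graczyk}, and the limiting probability of recovery is the Gaussian measure of a polytope~\cite{hejny}. In our setting this polytope may have exponentially many facets, and the difficulty is to evaluate its measure. In this paper, we find the scale at which the measure becomes large, up to logarithmic factors, for \emph{all} submodular functions. To our knowledge, no combinatorial characterization of this scale was available.

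Our results are the following:
\begin{itemize}
\item[$-$] In Section~\ref{sec:dual}, we define the \emph{shattering index} of a submodular function, and prove that it determines the expected dual norm of a Gaussian vector up to a logarithmic factor (Theorem~\ref{theo:width}).
\item[$-$] In Section~\ref{sec:examples}, we evaluate the index on examples. For undirected cuts it reduces to an isoperimetric constant, but in general it does not.
\item[$-$] In Section~\ref{sec:theory}, we derive necessary and sufficient conditions for level set recovery (Theorem~\ref{theo:main}). They contain~\cite[Theorem 1]{bach} up to a numerical constant, improve on it by polynomial factors, and extend to non-orthogonal designs.
\end{itemize}

\paragraph{Notation.}
For a vector $x$ and a set of indices $A$, we write $x_A$ for the subvector, $x(A)=\sum_{k\in A}x_k$, and $1_A$ for the indicator vector. The level set $\{k:x_k\geqslant\alpha\}$ is written $\{x\geqslant\alpha\}$. A subset is \emph{proper} if it is neither empty nor full. The letter $\varepsilon$ denotes a standard Gaussian vector and $\Phi$ the standard normal distribution function. We write $a\lesssim b$ when $a$ is at most a universal constant times $b$.

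\section{Review of Submodular Analysis}
\label{sec:review}

This section collects the facts that we use from~\cite{fujishige,bach}.

\textbf{\lova extension.}
Let $V=\{1,\dots,p\}$ with $p\geqslant2$. Let $F:2^V\to\rb$ be submodular, i.e., $F(A)+F(B)\geqslant F(A\cup B)+F(A\cap B)$, with $F(\varnothing)=F(V)=0$. Its base polyhedron is $B(F)=\{s: s(V)=F(V),\ \forall A,\ s(A)\leqslant F(A)\}$, and its \lova extension is
$$f(w)=\int_\rb F(\{w\geqslant\alpha\})\,d\alpha=\max_{s\in B(F)}s^\top w .$$
The function $f$ is convex, positively homogeneous, and unchanged by adding a constant vector. By the integral formula, it is submodular on $\rb^p$: $f(w\vee w')+f(w\wedge w')\leqslant f(w)+f(w')$. We also use that minimizing a submodular function over some of its variables gives a submodular function of the others.

\textbf{Lattices.}
The \emph{lattice associated to} $w$ is the family $\mathcal D$ of sets $A$ such that $s(A)=F(A)$ for all $s\in\partial f(w)$. It corresponds to a partition $A_1,\dots,A_m$ of $V$ with a strict partial order $\succ$. We number the parts so that $B_j=A_1\cup\dots\cup A_j$ is in $\mathcal D$ for all $j$, with $B_0=\varnothing$. A pair $A_i\succ A_j$ is a \emph{cover} if no part lies between the two.

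The vectors associated to $\mathcal D$ are exactly those equal to a constant $v_j$ on each $A_j$, with $v_i>v_j$ for all covers $A_i\succ A_j$. For all these vectors (see~\cite[Section 3.3]{fujishige} and~\cite[Prop.~3]{bach}),
\begin{equation}\label{eq:face}
\partial f(w)=\prod_{j=1}^m B(F_j),\qquad F_j(C)=F(B_{j-1}\cup C)-F(B_{j-1})\ \mbox{ for } C\subset A_j .
\end{equation}
We set
$$\tau_j=F_j(A_j)/|A_j|,\qquad G_j(C)=F_j(C)-\tau_j|C| .$$
Each $G_j$ is submodular and vanishes on $\varnothing$ and $A_j$. It is usually not symmetric, even when $F$ is.

\textbf{The recovery problem.}
Let $w^\ast$ have lattice $\mathcal D$ and values $v_j^\ast$, and let $z=w^\ast+\sigma\varepsilon$ with $\sigma>0$. For $\lambda>0$, we denote by $P$ the probability that the minimizer $\hat w$ of
\begin{equation}\label{eq:prox}
\textstyle\frac12\|w-z\|_2^2+\lambda f(w)
\end{equation}
is associated to $\mathcal D$. Theorem 1 of~\cite{bach} assumes that, for some $\eta_j>0$ and $\nu>0$,
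\begin{equation}\label{eq:old}
\textstyle\forall C\subset A_j,\ G_j(C)\geqslant\eta_j\min\big\{\frac{|C|}{|A_j|},1-\frac{|C|}{|A_j|}\big\},\quad A_i\succ A_j\Rightarrow v_i^\ast-v_j^\ast\geqslant\nu,\quad \lambda|\tau_j|\leqslant\frac\nu4,
\end{equation}
and concludes that
\begin{equation}\label{eq:oldP}
\textstyle P\geqslant1-\sum_j\exp\big(-\frac{\nu^2|A_j|}{32\sigma^2}\big)-2\sum_j|A_j|\exp\big(-\frac{\lambda^2\eta_j^2}{2\sigma^2|A_j|^2}\big).
\end{equation}

\section{Properties of the Dual Norm}
\label{sec:dual}

In this section, $U$ is a set with $n\geqslant2$ elements, and $G$ is a submodular function on $U$ which vanishes on $\varnothing$ and $U$ and is positive on proper subsets. Its \lova extension is denoted by $g$. We consider the (possibly asymmetric) dual norm and its Gaussian mean,
$$\varphi_G(x)=\max_{C\ {\rm proper}}\ \frac{x(C)-\frac{|C|}{n}x(U)}{G(C)},\qquad W(G)=\E\,\varphi_G(\varepsilon).$$
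Complementary sets have opposite numerators, so $\varphi_G\geqslant0$. For $t>0$, we have $\varphi_G(x)\leqslant t$ if and only if $x$ minus its average lies in $tB(G)$.

\textbf{Two obstructions.}
The noise on a set $C$ has order $\sqrt{|C|}$. Hence $W(G)$ is large when a single large set is cheap, which is measured by the \emph{isoperimetric index}
$$\iota(G)=\max_{C\ {\rm proper}}\frac{\sqrt{\min\{|C|,n-|C|\}}}{G(C)} .$$
It is also large when many disjoint sets can be cheaply switched on and off, since one may then select those on which the noise is positive. For disjoint non-empty sets $C_0,\dots,C_k$ with union $E$, the cost of shattering them is
$$\cost(C_0,\dots,C_k)=\max_{I\subset\{0,\dots,k\}}\ \min\Big\{G(S):\ S\subset U,\ S\cap E=\bigcup_{l\in I}C_l\Big\}.$$
We define the \emph{shattering index} by
\begin{equation}\label{eq:kappa}
\kappa(G)=\max\bigg\{\iota(G),\ \max_{C_0,\dots,C_k}\frac{\sqrt{|C_1|}+\dots+\sqrt{|C_k|}}{\cost(C_0,\dots,C_k)}\bigg\},
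\end{equation}
where $k\geqslant1$ and $C_0$ is a largest set of the family. By convention, $\iota=\kappa=W=0$ if $n=1$, and $\iota=\kappa=W=+\infty$ if $G(C)\leqslant0$ for some proper $C$.

The next theorem says that, up to a logarithmic factor, submodular functions have no other obstruction (see the proof in Appendix~\ref{app:width}).

\begin{theorem}[Gaussian mean of the dual norm]\label{theo:width}
There is a universal constant $K_0$ such that, for all $G$ as above,
$$\tfrac14\,\kappa(G)\ \leqslant\ W(G)\ \leqslant\ K_0\,\kappa(G)\,(\log n)^{5/2}.$$
\end{theorem}

Links between Gaussian means and shattering are classical~\cite{mv}, but they concern shattered coordinates and involve a factor $\sqrt n$. For undirected cuts, a bound with some power of $\log n$ can also be deduced from the hierarchical decompositions of R\"acke~\cite{racke}. Theorem~\ref{theo:width} requires neither a graph nor symmetry.

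To prove the upper bound, we reveal the noise gradually and follow the conditional mean of $\nabla\varphi_G(\varepsilon)$, a martingale that stays in $\{g\leqslant1\}$. From its initial diffusion matrix, whose trace is $W(G)$, we extract groups of coordinates that keep fluctuating relative to one another for a short time. Submodularity allows us to replace these fluctuations by independent ones. The level sets of the resulting random vector then shatter parts of the groups.

The new index compares as follows with the constant in Eq.~(\ref{eq:old}).

\begin{proposition}[Linear isoperimetry]\label{prop:eta}
Let $\eta$ be the largest number such that $G(C)\geqslant\eta\min\{|C|,n-|C|\}/n$ for all $C$. Then
$$\frac{\sqrt{2n}}{\eta}\leqslant\iota(G)\leqslant\frac n\eta,\qquad \kappa(G)\leqslant\frac{2n}\eta,\qquad W(G)\leqslant\frac n\eta\sqrt{2\log(2n)} .$$
\end{proposition}

\section{Examples of Shattering Indices}
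\label{sec:examples}

\textbf{Cut functions.}
For undirected cuts, single sets determine the index. The same bound applies to any function that dominates a cut, which is how we handle asymmetric functions in Section~\ref{sec:theory}.

\begin{proposition}[Cuts]\label{prop:cut}
Let $D$ be the cut function of a connected undirected graph on $U$ with positive weights. If $G\geqslant D$, then $\kappa(G)\leqslant4\iota(D)$.
\end{proposition}

\textbf{The range.}
If $G(C)=1$ for all proper $C$, then $g(w)=\max_kw_k-\min_kw_k$. Here $\iota(G)=\sqrt{\lfloor n/2\rfloor}$, while the family of all singletons gives $\kappa(G)=n-1$. Thus $\kappa$ cannot be replaced by $\iota$ in Theorem~\ref{theo:width}.

\textbf{The square grid.}
Let $G$ be the cut function of the $N\times N$ grid, so that $n=N^2$. The edge-isoperimetric inequality~\cite{bl} gives $\iota(G)\leqslant1$, hence $\kappa(G)\leqslant4$. Cutting the grid near its middle shows that $n/\eta\geqslant\sqrt n/3$, so the largest gap allowed by Prop.~\ref{prop:eta} occurs, up to a constant.

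This example also shows that a logarithmic factor is needed. Let $\partial C$ be the edge boundary of $C$ in $\mathbb Z^2$. Ding and Wirth~\cite[Theorem 1.6]{dw}, in a Gaussian form of a result of Leighton and Shor~\cite{ls}, show that $\E\max_{C\neq\varnothing}\varepsilon(C)/|\partial C|\gtrsim(\log N)^{3/4}$ for large odd $N$. Since $|\partial C|\geqslant\max\{G(C),4\sqrt{|C|}\}$, this maximum is at most $\varphi_G(\varepsilon)+|\varepsilon(U)|/(4\sqrt n)$. Therefore the exponent $5/2$ in Theorem~\ref{theo:width} cannot be lowered below $3/4$.

\section{Level Set Recovery}
\label{sec:theory}

We return to Eq.~(\ref{eq:prox}). Let $\kappa=\max_j\kappa(G_j)$ and $W=\max_jW(G_j)$. The \emph{margin} of a cover $A_i\succ A_j$ is
$$v_i^\ast-v_j^\ast-\lambda(\tau_i-\tau_j).$$
We denote by $\nu_j$ the smallest margin among the covers that involve $A_j$, with $\nu_j=+\infty$ if there are none.

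\begin{theorem}[Level set recovery]\label{theo:main}
There is a universal constant $K$ such that the following holds for all $F$, $w^\ast$, $\sigma$ and $\lambda$.
\begin{itemize}
\item[(i)] If $\lambda\geqslant K\sigma\kappa(\log p)^{5/2}$ and all $\nu_j$ are positive, then
\begin{equation}\label{eq:newP}
P\geqslant1-\sum_{j=1}^m\exp\Big(-\frac{\nu_j^2|A_j|}{8\sigma^2}\Big)-\sum_{j=1}^m\exp\Big(-\frac{\lambda^2}{8\sigma^2\iota(G_j)^2}\Big).
\end{equation}
In particular, $P\geqslant1-2/p$ as soon as
$$\lambda\geqslant K\sigma\kappa(\log p)^{5/2}\quad\mbox{and}\quad\min_j\nu_j\sqrt{|A_j|}\geqslant4\sigma\sqrt{\log p}.$$
\item[(ii)] Conversely, if $P\geqslant2/3$, then
$$\lambda\geqslant\sigma\kappa/16\quad\mbox{and}\quad\min_j\nu_j\sqrt{|A_j|}\geqslant2\sigma/5 .$$
\item[(iii)] Assume that $\kappa=+\infty$, or that some cover satisfies $v_i^\ast-v_j^\ast\leqslant\sigma\kappa(\tau_i-\tau_j)/16$. Then, with probability at least $1/6$, there is no $\lambda>0$ for which $\hat w$ is associated to $\mathcal D$.
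\end{itemize}
Moreover, Eq.~(\ref{eq:newP}) holds whenever $\lambda\geqslant2\sigma W$ and all $\nu_j$ are positive, and $P\geqslant2/3$ implies $\lambda\geqslant\sigma W/4$.
\end{theorem}

The theorem calls for a few comments:
\begin{itemize}
\item[--] It contains the result of~\cite{bach} up to a constant. Under Eq.~(\ref{eq:old}) we have $\nu_j\geqslant\nu/2$. By Prop.~\ref{prop:eta}, the last sentence of the theorem then gives Eq.~(\ref{eq:oldP}) with $8\sigma^2$ in place of $2\sigma^2$; that bound is negative when $\lambda<2\sigma W$.
\item[--] The scale of $\lambda/\sigma$ goes from $\max_j|A_j|/\eta_j$ to $\kappa$, which may be smaller by a factor of order $\sqrt p$. By (ii), only logarithmic improvements remain possible. This holds for each instance, and not only in the worst case.
\item[--] By (iii), choosing $\lambda$ from the data does not remove the obstruction.
\item[--] The case $\kappa=+\infty$ is the known failure of irrepresentability~\cite{bach,graczyk,hejny}. The statements in terms of $W$ follow from the optimality conditions of~\cite{bach} and Gaussian concentration. The substantial new step is the passage from $W$ to $\kappa$.
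\end{itemize}

\textbf{Total variation on a graph.}
Let $F$ be the cut function of a weighted undirected graph. Then $G_j=D_j+b_j$, where $D_j$ is the cut function of the subgraph induced on $A_j$, and $b_j$ is modular with $b_j(A_j)=0$. The index $\kappa$ is finite exactly when $|b_j|\leqslant(1-\gamma)D_j$ for all $j$ and some $\gamma>0$. In that case $\gamma D_j\leqslant G_j\leqslant2D_j$, and Prop.~\ref{prop:cut} gives
$$\iota(D_j)/2\ \leqslant\ \kappa(G_j)\ \leqslant\ 4\iota(D_j)/\gamma .$$
For fixed $\gamma$, recovery on any graph is thus governed by a square-root isoperimetric inequality inside the constant sets.

\textbf{Two-dimensional total variation.}
Consider the $N\times2N$ grid with $N\geqslant2$, so that $p=2N^2$. Let $w^\ast$ be constant on each $N\times N$ half, with a jump of size $\nu$ between them. Then $\tau_1=-\tau_2=1/N$, and we show in Appendix~\ref{app:main} that
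$$\sqrt N\leqslant\kappa\leqslant4\sqrt N .$$
With $\lambda$ of order $\sigma\sqrt N(\log p)^{5/2}$, we get $P\geqslant1-2/p$ once $\nu$ exceeds a constant times $\sigma p^{-1/4}(\log p)^{5/2}$. If $\nu\leqslant\sigma/(8\sqrt N)$, the whole regularization path fails with probability at least $1/6$. In comparison, Eqs.~(\ref{eq:old}) and~(\ref{eq:oldP}) give a positive bound only if $\nu\geqslant4\sigma\sqrt{2\log p}$.

If the edges between the two halves have weight $1/2$, then $\kappa\leqslant8$, and a contrast of order $\sigma p^{-1/2}(\log p)^{5/2}$ suffices. The earlier result still requires $\nu\gtrsim\sigma\sqrt{\log p}$.

\textbf{Clustering.}
For $F(A)=|A|\cdot|V\backslash A|$, the function $G_j$ is the cut in the complete graph on $A_j$, so that $1/|A_j|\leqslant\kappa(G_j)\leqslant8/|A_j|$ when $|A_j|\geqslant2$. Moreover, $\tau_j-\tau_{j+1}=|A_j|+|A_{j+1}|$. Let $n_0$ be the size of the smallest cluster that is not a singleton. Up to logarithmic factors, the necessary and sufficient condition is
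$$v_j^\ast-v_{j+1}^\ast\ \gtrsim\ \sigma\,\frac{|A_j|+|A_{j+1}|}{n_0}+\frac{\sigma}{\sqrt{\min\{|A_j|,|A_{j+1}|\}}}\quad\mbox{for all } j<m .$$

\textbf{Non-orthogonal designs.}
Let $y=Xw^\ast+\sigma\varepsilon$, let $\hat w$ minimize $\frac12\|y-Xw\|_2^2+\lambda f(w)$, and let $\Sigma=X^\top X$. Denote by $J\in\rb^{p\times m}$ the matrix with columns $1_{A_j}$, and let $t_j=F_j(A_j)$.

\begin{proposition}[General designs]\label{prop:design}
Assume that the eigenvalues of $\Sigma$ lie in $[\theta^{-2},\theta^2]$ for some $\theta\geqslant1$. Redefine $\tau=(J^\top\Sigma J)^{-1}t$ and $G_j(C)=F_j(C)-(\Sigma J\tau)(C)$. Then part (i) of Theorem~\ref{theo:main} holds with $\theta\sigma$ in place of $\sigma$, and part (ii) holds with $\sigma/\theta$ in place of $\sigma$.
\end{proposition}

\section{Conclusion}

We have shown that one combinatorial index, together with the margins between constant sets, determines up to logarithmic factors how much noise a \lova extension tolerates in level set recovery. Two questions remain open. The best exponent in Theorem~\ref{theo:width} lies between $3/4$ and $5/2$, and we have not determined it. Also, Prop.~\ref{prop:design} does not cover designs with fewer observations than variables.

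\appendix

\section{Proof of Theorem~\ref{theo:width}}
\label{app:width}

Write $\varphi=\varphi_G$ and $w_C=(1_C-\frac{|C|}n1_U)/G(C)$ for proper $C$. Then $\varphi(x)=\max_Cw_C^\top x$ and $g(w_C)=1$. Since $\|w_C\|_2^2=|C|(n-|C|)/(nG(C)^2)$,
\begin{equation}\label{eq:lip}
\iota(G)/\sqrt2\ \leqslant\ \max_C\|w_C\|_2\ \leqslant\ \iota(G).
\end{equation}

\subsection{Lower bound}

We have $W(G)\geqslant\max_C\E(w_C^\top\varepsilon)_+\geqslant\iota(G)/(2\sqrt\pi)$.

Now let $C_0,\dots,C_k$ be as in Eq.~(\ref{eq:kappa}), with union $E$, and let $y_l=\varepsilon(C_l)-\frac{|C_l|}{|E|}\varepsilon(E)$. The vector $y$ is independent of $(\varepsilon(E),\varepsilon_{U\backslash E})$. For $l\geqslant1$, the variance of $y_l$ is $|C_l|(1-|C_l|/|E|)\geqslant|C_l|/2$. Let $I=\{l:y_l>0\}$, and let $S$ be a set, depending only on $I$, that attains the minimum in the definition of the cost. Then
$$\varepsilon(S)-\tfrac{|S|}n\varepsilon(U)\leqslant\varphi(\varepsilon)\cost(C_0,\dots,C_k).$$
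Given $y$, the left-hand side has conditional mean $\sum_l(y_l)_+$. Its mean is therefore at least $\sum_{l\geqslant1}\sqrt{|C_l|}/(2\sqrt\pi)$. The lower bound follows from $2\sqrt\pi\leqslant4$.

\subsection{Upper bound}

Let $L=\log(2n)$.

\textbf{Step 1: normalization.}
By homogeneity, assume $\kappa(G)=1$. The function $G'(S)=\min_{S'}\{G(S')+n|S\Delta S'|\}$ is submodular by partial minimization, and satisfies
$$\min\{G,n\}\leqslant G'\leqslant\min\{G,n^2\}.$$
All numerators in the definitions of $\iota$ and $\kappa$ are at most $n$, so $\kappa(G')\leqslant1$. Also $W(G')\geqslant W(G)$. We may thus assume that
$$\kappa(G)\leqslant1,\qquad G\leqslant n^2,\qquad W:=W(G)\geqslant1,$$
and we must show that $W\lesssim L^{5/2}$. By Eq.~(\ref{eq:lip}), $\varphi$ is $1$-Lipschitz.

\textbf{Step 2: a martingale.}
Let $Z_t$ be a standard Brownian motion in $\rb^U$ started at zero. For $t\in[0,1/2]$, define
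$$\varphi_t(x)=\E\,\varphi(x+\sqrt{1-t}\,\varepsilon),\qquad M_t=\nabla\varphi_t(Z_t),\qquad\Gamma_t=\nabla^2\varphi_t(Z_t).$$
By It\^o's formula, $dM_t=\Gamma_t\,dZ_t$. The vector $M_t$ is an average of the $w_C$, so $g(M_t)\leqslant1$. Gaussian integration by parts gives
$$\nabla^2\varphi_t(x)=(1-t)^{-1/2}\,\E\big[\nabla\varphi(x+\sqrt{1-t}\,\varepsilon)\,\varepsilon^\top\big].$$
As $\varphi$ is convex and $1$-Lipschitz, this matrix has its eigenvalues in $[0,2]$. As $\varphi$ is positively homogeneous, ${\rm tr}\,\Gamma_0=\E\,\varepsilon^\top\nabla\varphi(\varepsilon)=W$.

We need to know that the quadratic forms of $\Gamma_t$ vary slowly in relative terms.

\begin{lemma}\label{lemma:stable}
Let $y\neq0$ satisfy $y^\top\Gamma_0y\geqslant2\mu\|y\|_2^2$ with $\mu>0$. For $\theta\in(0,1/2]$ and $T\in(0,1/4]$,
$$\Pb\Big(\sup_{t\leqslant T}\Big|\frac{y^\top\Gamma_ty}{y^\top\Gamma_0y}-1\Big|\geqslant\theta\Big)\leqslant2\exp\Big(-\frac{\theta^2}{36\,T\log(2/\mu)}\Big).$$
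\end{lemma}
\begin{proof}
We first recall the level-one inequality (see~\cite{talagrand} for the discrete cube). Let $u=u(\varepsilon)\in[0,1]$ have mean $\bar u>0$. For a unit vector $\xi$ and $r>0$, Jensen's inequality gives
$$\exp\big(r\,\E[u\,\xi^\top\varepsilon]/\bar u\big)\leqslant\E\big[u\exp(r\xi^\top\varepsilon)\big]/\bar u\leqslant\exp(r^2/2)/\bar u .$$
Optimizing over $r$ and $\xi$ yields $\|\E[u\varepsilon]\|_2^2\leqslant2\bar u^2\log(1/\bar u)$.

Let $h_t(x)=y^\top\nabla^2\varphi_t(x)y/(2\|y\|_2^2)\in[0,1]$ and $\bar h=h_0(0)\geqslant\mu$. We have $h_t(x)=\E\,h_{1/2}(x+\sqrt{1/2-t}\,\varepsilon)$. Hence $h_t(Z_t)$ is a martingale, and for $t\leqslant1/4$, integration by parts and the inequality above give $\|\nabla h_t\|_2^2\leqslant8h_t^2\log(1/h_t)$. Stop this martingale when it first deviates from $\bar h$ by $\theta\bar h$. It then stays in $[\bar h/2,3\bar h/2]$, so its quadratic variation at time $T$ is at most $18\bar h^2T\log(2/\mu)$. The exponential inequality for continuous martingales gives the result.
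\end{proof}

\textbf{Step 3: a spectral band.}
The eigenvalues of $\Gamma_0$ that are at most $1/(2n)$ have sum at most $W/2$. The others are covered by $O(L)$ intervals $(a,2a]$ with $1/(2n)\leqslant a\leqslant2$. For one of these intervals, the spectral projector $Q$ of $\Gamma_0$ has rank $d\geqslant1$ with
\begin{equation}\label{eq:band}
W\leqslant K_1Lad,
\end{equation}
where $K_1\geqslant1$ is universal. Let $q_i=Qe_i$, where $(e_i)$ is the canonical basis. Then $\sum_iq_iq_i^\top=Q$ and $\sum_i\|q_i\|_2^2=d$.

Discard the indices with $\|q_i\|_2^2<1/(4n)$, and those with $(\Gamma_0)_{ii}>4K_1La\|q_i\|_2^2$. Each of these two groups contributes at most $d/4$ to $\sum_i\|q_i\|_2^2$. For the other indices, let $\omega_i$ be the power of two such that $\omega_i\leqslant\|q_i\|_2<2\omega_i$. Split them according to the parity of $\log_2\omega_i$, and let $R$ be the class with the larger sum of $\|q_i\|_2^2$. Then
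\begin{equation}\label{eq:R}
\sum_{i\in R}\omega_i^2\geqslant\frac d{16},\qquad\mbox{and for } i\in R,\quad\frac1{4\sqrt n}\leqslant\omega_i\leqslant1,\quad(\Gamma_0)_{ii}\leqslant16K_1La\,\omega_i^2 .
\end{equation}
If $i,j\in R$ and $\omega_i>\omega_j$, then $\omega_i\geqslant4\omega_j$, and so $\|q_i-q_j\|_2\geqslant\omega_i/2$.

\textbf{Step 4: separated groups.}
The next lemma uses the random ordering idea of C\u{a}linescu, Karloff and Rabani~\cite{ckr}.

\begin{lemma}\label{lemma:groups}
There exist $s\in(0,1/4]$ and disjoint non-empty sets $C_l\subset R$, with $\omega_i$ equal to a constant $\bar\omega_l$ on $C_l$, such that:
\begin{itemize}
\item[(a)] $\|q_i-q_j\|_2\geqslant s\max\{\omega_i,\omega_j\}$ when $i$ and $j$ belong to different sets;
\item[(b)] $\bar\omega_l\sqrt{|C_l|}\leqslant2$ for all $l$, and $s^2\sum_l\bar\omega_l\sqrt{|C_l|}\geqslant2^{-13}d$.
\end{itemize}
\end{lemma}
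\begin{proof}
For $i\in R$, let $\mathcal N_i(s)=\{j\in R:\omega_j=\omega_i,\ \|q_j-q_i\|_2\leqslant s\omega_i\}$ and $n_i(s)=|\mathcal N_i(s)|\geqslant1$. Every $j\in\mathcal N_i(1/2)$ satisfies $q_j^\top q_i/\|q_i\|_2\geqslant\omega_i/2$. The squares of these inner products, over all $j\in U$, sum to one. Hence $n_i(1/2)\leqslant4/\omega_i^2$.

Let $\Lambda(s)=\sum_{i\in R}\omega_i\,n_i(s)^{-1/2}$. This function is bounded, and $\Lambda(1/2)\geqslant d/32$ by Eq.~(\ref{eq:R}). Choose $s\in\{1/4,1/8,\dots\}$ to maximize $s^2\Lambda(2s)$. Comparing with $s/2$ and with $1/4$ gives
$$\Lambda(s)\leqslant4\Lambda(2s),\qquad s^2\Lambda(2s)\geqslant2^{-9}d .$$

Order $R$ uniformly at random, and let $\pi(i)$ be the first element of $\mathcal N_i(2s)$. Keep $i$ if $\pi(i)\in\mathcal N_i(s)$, which happens with probability $n_i(s)/n_i(2s)$. The sets $C_l$ are the classes of kept indices with the same value of $\pi$.

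Property (a) follows from Step 3 when $\omega_i\neq\omega_j$. If $\omega_i=\omega_j$ and $\pi(i)$ precedes $\pi(j)$, then $\pi(i)\in\mathcal N_i(s)\backslash\mathcal N_j(2s)$, and (a) follows from the triangle inequality.

The class of $i$ is contained in $\mathcal N_i(2s)\subset\mathcal N_i(1/2)$, which gives the first part of (b). The same inclusion, followed by H\"older's inequality, gives
$$\E\sum_l\bar\omega_l\sqrt{|C_l|}=\E\sum_l\sum_{i\in C_l}\frac{\omega_i}{\sqrt{|C_l|}}\geqslant\sum_{i\in R}\frac{\omega_i\,n_i(s)}{n_i(2s)^{3/2}}\geqslant\frac{\Lambda(2s)^3}{\Lambda(s)^2}\geqslant\frac{\Lambda(2s)}{16}.$$
Some ordering therefore satisfies the second part of (b).
\end{proof}

We fix such sets, and denote their union by $E$. They are deterministic.

\textbf{Step 5: the groups remain separated.}
Take $i$ and $j$ in different sets. Let $\omega=\max\{\omega_i,\omega_j\}$, $u=e_i-e_j$ and $v=Qu$, so that $\|v\|_2\geqslant s\omega$. Since $Q$ commutes with $\Gamma_0$,
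$$\gamma:=v^\top\Gamma_0u=v^\top\Gamma_0v\geqslant a\|v\|_2^2 .$$
Let $r=8\sqrt{K_1L}/s\geqslant2$. By Eq.~(\ref{eq:R}), $u^\top\Gamma_0u\leqslant2(\Gamma_0)_{ii}+2(\Gamma_0)_{jj}\leqslant64K_1La\omega^2\leqslant r^2\gamma$. The vectors $y_\pm=rv\pm u$ thus satisfy
\begin{equation}\label{eq:polar}
4r\,v^\top\Gamma_tu=y_+^\top\Gamma_ty_+-y_-^\top\Gamma_ty_-,\qquad y_+^\top\Gamma_0y_++y_-^\top\Gamma_0y_-\leqslant4r^2\gamma .
\end{equation}
Moreover, $\|Qy_\pm\|_2=(r\pm1)\|v\|_2\geqslant rs\omega/2\geqslant n^{-1/2}$ and $\|y_\pm-Qy_\pm\|_2^2\leqslant2$. Hence $\|y_\pm\|_2^2\leqslant3n\|Qy_\pm\|_2^2$, and
$$y_\pm^\top\Gamma_0y_\pm\geqslant a\|Qy_\pm\|_2^2\geqslant\|y_\pm\|_2^2/(6n^2).$$

We apply Lemma~\ref{lemma:stable} with $\mu=1/(12n^2)$, $\theta=1/(2r)$ and
$$T=c\,s^2/L^3 .$$
For a small enough universal constant $c>0$, the bound of the lemma is at most $2\exp(-6L)$. There are at most $n^2$ vectors $y_\pm$ over all pairs $\{i,j\}$. Let $\zeta$ be the first time at which one of their quadratic forms has relative deviation $\theta$, with $\zeta=T$ if this does not happen before $T$. By the union bound, $\Pb(\zeta<T)\leqslant n^{-3}$.

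For $t\leqslant\zeta$, Eq.~(\ref{eq:polar}) gives $|v^\top\Gamma_tu-\gamma|\leqslant\theta r\gamma=\gamma/2$. By the Cauchy--Schwarz inequality, for all $i,j$ in different sets and all $t\leqslant\zeta$,
\begin{equation}\label{eq:rows}
\|\Gamma_t(e_i-e_j)\|_2\geqslant\frac{\gamma}{2\|v\|_2}\geqslant\frac{as}2\max\{\omega_i,\omega_j\}.
\end{equation}

\textbf{Step 6: comparison with independent fluctuations.}
Comparisons between martingales and Gaussian vectors appear in~\cite{hajek}, and were used to bound norms in~\cite{el,bk}. The latter arguments compare covariance matrices in the positive semidefinite order. Here submodularity lets us compare only pairwise distances, as in Slepian's lemma and the supermodular ordering of Gaussian vectors~\cite{muller}.

For $A\subset E$, let $\tilde G(A)=\min\{G(S):S\cap E=A\}$. This function is submodular, takes values in $[0,n^2]$, and vanishes on $\varnothing$ and $E$. By the integral formula, its \lova extension satisfies $\tilde g(w_E)\leqslant g(w)$ and $0\leqslant\tilde g(x)\leqslant2n^2\|x\|_\infty$. Let
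$$H=\frac{as}4\sum_l\bar\omega_l\,\xi_l\,1_{C_l}\in\rb^E,$$
where the $\xi_l$ are independent standard normal variables. Then $\E\tilde g(H)\leqslant n^3$. For all $i,j\in E$ and $t\leqslant\zeta$,
\begin{equation}\label{eq:incr}
\E(H_i-H_j)^2\leqslant\|\Gamma_t(e_i-e_j)\|_2^2 .
\end{equation}
Indeed, the left-hand side is zero within a set, and Eq.~(\ref{eq:rows}) applies across sets.

For $\rho>0$, let $\Psi(t,x)=\E\,\tilde g(x+\sqrt{T-t}\,H+\rho\varepsilon_E)$, with $\varepsilon$ independent of $H$. This function is smooth, with bounded derivatives in $x$. It is submodular in $x$, so its Hessian has non-positive off-diagonal entries. It is unchanged by adding constant vectors, so the rows of its Hessian sum to zero. Therefore
$$\nabla^2\Psi=\sum_{i<j}(-\partial_{ij}\Psi)\,(e_i-e_j)(e_i-e_j)^\top,\qquad-\partial_{ij}\Psi\geqslant0 .$$
Since $\partial_t\Psi=-\frac12{\rm tr}(\E[HH^\top]\nabla^2\Psi)$, the drift of $\Psi(t,(M_t)_E)$ equals
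$$\frac12\sum_{i<j}(-\partial_{ij}\Psi)\Big(\|\Gamma_t(e_i-e_j)\|_2^2-\E(H_i-H_j)^2\Big).$$
By Eq.~(\ref{eq:incr}), it is non-negative up to time $\zeta$. Optional stopping and the sublinearity of $\tilde g$ give
$$\Psi(0,(M_0)_E)\leqslant\E\,\Psi(\zeta,(M_\zeta)_E)\leqslant1+\Pb(\zeta<T)\,\E\tilde g(H)+\rho\,\E\tilde g(\varepsilon_E).$$
Letting $\rho\to0$, we get $\E\,\tilde g((M_0)_E+\sqrt TH)\leqslant2$. We now condition on the signs $\chi_l$ of the $\xi_l$ and apply Jensen's inequality:
\begin{equation}\label{eq:signs}
\E\,\tilde g\Big((M_0)_E+\sum_l\delta_l\chi_l1_{C_l}\Big)\leqslant2,\qquad\delta_l=\beta\bar\omega_l,\qquad\beta=\frac{as}4\sqrt{\frac{2T}\pi}.
\end{equation}
The number $\beta$ is a universal constant times $as^2L^{-3/2}$. Thus Lemma~\ref{lemma:groups}(b) and Eq.~(\ref{eq:band}) give
\begin{equation}\label{eq:gain}
\sum_l\delta_l\sqrt{|C_l|}\gtrsim\frac{ad}{L^{3/2}}\gtrsim\frac W{L^{5/2}},\qquad\delta_l\sqrt{|C_l|}\leqslant2\beta,\qquad\delta_l\leqslant\beta\lesssim\frac1L .
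\end{equation}

\textbf{Step 7: shattering by level sets.}
Let $x$ be $M_0$ minus a median of its entries. Then $\{x>0\}$ and $\{x<0\}$ have at most $n/2$ elements each, $g(x)\leqslant1$, and Eq.~(\ref{eq:signs}) holds with $x$ in place of $M_0$. For $\alpha\in\rb$, let
$$C_l(\alpha)=\{i\in C_l:x_i-\delta_l<\alpha\leqslant x_i+\delta_l\},\qquad S(\alpha)=\bigcup_l\{i\in C_l:x_i-\delta_l\geqslant\alpha\}.$$
The level set at $\alpha$ of $x_E+\sum_l\delta_l\chi_l1_{C_l}$ is the disjoint union of $S(\alpha)$ and of the sets $C_l(\alpha)$ with $\chi_l=1$. The function
$$\psi_\alpha(I)=\tilde G\Big(S(\alpha)\cup\bigcup_{l\in I}C_l(\alpha)\Big)$$
is non-negative and submodular. Let $\bar\psi_\alpha$ be its average over all $I$. Eq.~(\ref{eq:signs}) states that $\int\bar\psi_\alpha\,d\alpha\leqslant2$.

A non-negative submodular function $\psi$ is at most four times its average~\cite{fmv}. To see this, fix $I'$ and average over $I$ the inequality
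$$\psi(I)+\psi(I\Delta I')+\psi(I^c)+\psi(I^c\Delta I')\geqslant\psi(I\cup I')+\psi(I^c\cup I')\geqslant\psi(I').$$
So the non-empty sets among the $C_l(\alpha)$ are shattered at cost at most $4\bar\psi_\alpha$. Since $\kappa(G)\leqslant1$,
\begin{equation}\label{eq:slab}
\sum_l\sqrt{|C_l(\alpha)|}\leqslant4\bar\psi_\alpha+\max_l\sqrt{|C_l(\alpha)|}.
\end{equation}
This also holds, trivially, when at most one of the sets is non-empty.

We integrate Eq.~(\ref{eq:slab}) over $\alpha$. On the left-hand side,
$$\int\sqrt{|C_l(\alpha)|}\,d\alpha\geqslant\int\frac{|C_l(\alpha)|}{\sqrt{|C_l|}}\,d\alpha=2\delta_l\sqrt{|C_l|}.$$
To bound the maximum on the right-hand side, take $\alpha\neq0$ and consider two types of indices $l$.
\begin{itemize}
\item[--] If $\delta_l\leqslant|\alpha|/2$, then $C_l(\alpha)$ is contained in $\{x\geqslant\alpha/2\}$ when $\alpha>0$, and in its complement when $\alpha<0$. The containing set has at most $n/2$ elements. Since $\iota(G)\leqslant1$, we get $\sqrt{|C_l(\alpha)|}\leqslant G(\{x\geqslant\alpha/2\})$. This bound has integral $2g(x)\leqslant2$.
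\item[--] If $\delta_l>|\alpha|/2$, then Eq.~(\ref{eq:gain}) gives $|\alpha|<2\beta$ and $\sqrt{|C_l(\alpha)|}\leqslant\min\{\sqrt n,4\beta/|\alpha|\}$. The integral of this bound over $|\alpha|<2\beta$ is $\lesssim\beta L\lesssim1$.
\end{itemize}
Neither bound depends on $l$, so their sum bounds the maximum. We conclude that $\sum_l\delta_l\sqrt{|C_l|}\lesssim1$. By Eq.~(\ref{eq:gain}), $W\lesssim L^{5/2}$, which proves the theorem.

\section{Proof of Proposition~\ref{prop:eta}}

\begin{proof}
For proper $C$, let $k=\min\{|C|,n-|C|\}\in[1,n/2]$. Then $\sqrt k/G(C)\leqslant n/(\eta\sqrt k)$, with equality for some $C$. This gives both bounds on $\iota(G)$.

Given a family with $|C_0|\geqslant|C_1|\geqslant\cdots$, take $I$ to be the set of odd indices. Any corresponding set $S$ has at least $\frac12\sum_{l\geqslant1}|C_l|$ elements, and so does its complement. The cost is thus at least $\frac\eta{2n}\sum_{l\geqslant1}\sqrt{|C_l|}$, which gives the bound on $\kappa(G)$.

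Finally, let $\bar\varepsilon$ be $\varepsilon$ minus its average. Then $\bar\varepsilon(C)\leqslant k\|\bar\varepsilon\|_\infty$, so $\varphi_G(\varepsilon)\leqslant\frac n\eta\|\bar\varepsilon\|_\infty$. We conclude with $\E\|\bar\varepsilon\|_\infty\leqslant\sqrt{2\log(2n)}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cut}}

\begin{proof}
We use the fractional form of the Lov\'asz--Cherkassky theorem~\cite{lovasz,cherkassky}. In an undirected graph with capacities and a set of terminals, let $\mu_l$ be the value of a minimum cut separating terminal $l$ from the others. Then there is a fractional packing of paths between distinct terminals, respecting the capacities, with total value $\frac12\sum_l\mu_l$.

Clearly $\iota(G)\leqslant\iota(D)$. Given $C_0,\dots,C_k$, contract each $C_l$ to a terminal. A uniformly random set $I$ separates the two ends of any given path with probability $1/2$. So for some $I$, every $S$ with $S\cap E=\bigcup_{l\in I}C_l$ satisfies $G(S)\geqslant D(S)\geqslant\frac14\sum_l\mu_l$. For $l\geqslant1$, a cut separating $C_l$ from $C_0$ has at least $|C_l|$ elements on each side. Hence $\mu_l\geqslant\sqrt{|C_l|}/\iota(D)$, and the result follows.
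\end{proof}

\section{Proof of Theorem~\ref{theo:main}}
\label{app:main}

We use Gaussian concentration: a $\rho$-Lipschitz function of $\varepsilon$ exceeds its mean by $u\geqslant0$ with probability at most $\exp(-u^2/(2\rho^2))$, and the same bound holds for the lower tail.

\begin{lemma}\label{lemma:small}
Let $Y$ be the maximum of finitely many centered jointly Gaussian variables, with $\E Y>0$. Then $\Pb(Y\leqslant\E Y/4)<2/3$.
\end{lemma}
\begin{proof}
Let $\rho$ be the largest standard deviation. If $\rho\geqslant\frac35\E Y$, the variable that attains it bounds the probability by $\Phi(5/12)<2/3$. Otherwise, concentration bounds it by $\exp(-25/32)<2/3$.
\end{proof}

We now prove the theorem.

\begin{proof}
The optimality condition for Eq.~(\ref{eq:prox}) is $z-\hat w\in\lambda\partial f(\hat w)$. We use Eq.~(\ref{eq:face}) and separate, on each $A_j$, the average from the centered part. As in~\cite[Lemma 1]{bach}, this shows that $\hat w$ is associated to $\mathcal D$ if and only if:
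\begin{itemize}
\item[(a)] the numbers $\hat v_j=v_j^\ast-\lambda\tau_j+\sigma\varepsilon(A_j)/|A_j|$ satisfy $\hat v_i>\hat v_j$ for all covers $A_i\succ A_j$;
\item[(b)] $\sigma\big(\varepsilon(C)-\frac{|C|}{|A_j|}\varepsilon(A_j)\big)\leqslant\lambda G_j(C)$ for all $j$ and all $C\subset A_j$.
\end{itemize}
The random variables in (a) are independent of those in (b).

If $\kappa=+\infty$, some proper $C\subset A_j$ has $G_j(C)\leqslant0$. Then, with probability at least $1/2$, (b) fails for all $\lambda$, and all claims hold. We now assume that $\kappa$ is finite. Condition (b) then reads $Y_j\leqslant\lambda/\sigma$ for all $j$, where $Y_j=\varphi_{G_j}(\varepsilon_{A_j})$, and $Y_j=0$ for singletons.

\emph{Sufficiency.} Condition (a) holds if $\sigma|\varepsilon(A_j)|/|A_j|<\nu_j/2$ for all $j$. The union bound gives the first sum in Eq.~(\ref{eq:newP}). By Eq.~(\ref{eq:lip}), $Y_j$ is $\iota(G_j)$-Lipschitz, and its mean is at most $W$. If $\lambda\geqslant2\sigma W$, concentration gives the second sum. By Theorem~\ref{theo:width}, the assumption of (i) implies $\lambda\geqslant2\sigma W$ when $K\geqslant2K_0$. Under the last two conditions in (i), each sum is at most $1/p$ for $K$ large enough, because $m\leqslant p$ and $\iota(G_j)\leqslant\kappa$.

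\emph{Necessity.} Assume $P\geqslant2/3$. Then $\Pb(Y_j\leqslant\lambda/\sigma)\geqslant2/3$ for all $j$. Lemma~\ref{lemma:small} gives $\lambda\geqslant\sigma W/4$, and Theorem~\ref{theo:width} gives $\lambda\geqslant\sigma\kappa/16$. For a cover $A_i\succ A_j$ with margin $\Delta$, condition (a) gives
$$\frac23\leqslant\Phi\bigg(\frac\Delta{\sigma\sqrt{1/|A_i|+1/|A_j|}}\bigg).$$
Hence $\Delta\geqslant\frac25\sigma\sqrt{1/|A_i|+1/|A_j|}$, which completes (ii).

\emph{The whole path.} Under the assumption of (iii), we have $\kappa>0$ and $\tau_i>\tau_j$. By Lemma~\ref{lemma:small} and Theorem~\ref{theo:width}, the event $\max_kY_k>\kappa/16$ has probability at least $1/3$. It is independent of the event $\varepsilon(A_i)/|A_i|\leqslant\varepsilon(A_j)/|A_j|$, which has probability $1/2$. On their intersection, (b) requires $\lambda>\sigma\kappa/16$, while (a) requires $\lambda<\sigma\kappa/16$.
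\end{proof}

It remains to check the claims made for the $N\times2N$ grid.

\textbf{Upper bound on $\kappa$.}
In each half, number the columns $1,\dots,N$ starting from the interface. Let $D$ be the cut function of the half, and let $c_x$ be the number of elements of $C$ in column $x$. Then $G_1=D+b$ and $G_2=D-b$, where
$$b(C)=c_1-\frac{|C|}N=\sum_{x=1}^{N-1}\Big(1-\frac xN\Big)(c_x-c_{x+1}).$$
At least $|c_x-c_{x+1}|$ edges are cut between columns $x$ and $x+1$. So $G_1$ and $G_2$ dominate the cut function $D'$ with weight $x/N$ on the edges between these columns, and weight $1$ within columns. We claim that, for proper $C$,
$$D'(C)\geqslant\max\big\{1,\ \min\{|C|,N^2-|C|\}/N\big\}.$$
Call a column \emph{mixed} if it is neither full nor empty, and let $k$ be the number of mixed columns.
\begin{itemize}
\item[--] If no column is full, or no column is empty, then $\min\{|C|,N^2-|C|\}\leqslant kN$ and $D'(C)\geqslant k\geqslant1$.
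\item[--] Otherwise, up to complementing $C$, the last unmixed column is empty. Let $x\geqslant1$ be the last full column. Each row has a cut edge of weight at least $x/N$, so $D'(C)\geqslant x+k\geqslant|C|/N$.
\end{itemize}
This proves the claim. Since $\max\{1,u\}\geqslant\sqrt u$, we get $\iota(D')\leqslant\sqrt N$, and Prop.~\ref{prop:cut} gives $\kappa\leqslant4\sqrt N$.

\textbf{Lower bound on $\kappa$.}
Let $C$ be $A_1$ without its first column. Then $G_1(C)=1$, so $\kappa\geqslant\sqrt N$ and $\eta_1\leqslant N$. The bound in Eq.~(\ref{eq:oldP}) is therefore positive only if $\lambda\geqslant\sigma N\sqrt{2\log p}$. Eq.~(\ref{eq:old}) then forces $\nu\geqslant4\sigma\sqrt{2\log p}$.

\textbf{Interface of weight $1/2$.}
Now $G_j=D\pm b/2\geqslant D/2$, so $\kappa\leqslant8$, and $\tau_1=-\tau_2=1/(2N)$. The set $C$ made of the first $\lfloor N/2\rfloor$ rows of $A_1$ has $G_1(C)=N$. Hence $\eta_1\leqslant3N$, and Eqs.~(\ref{eq:old}) and~(\ref{eq:oldP}) require $\nu\geqslant\frac23\sigma\sqrt{2\log p}$.

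\section{Proof of Proposition~\ref{prop:design}}

\begin{proof}
The optimality condition is $X^\top(y-X\hat w)\in\lambda\partial f(\hat w)$, and every $s$ in the set of Eq.~(\ref{eq:face}) satisfies $J^\top s=t$. Hence $\hat w$ is associated to $\mathcal D$ if and only if
$$\hat v=v^\ast-\lambda\tau+\sigma(J^\top\Sigma J)^{-1}J^\top X^\top\varepsilon$$
respects all covers, and $\sigma\xi_{A_j}\in\lambda B(G_j)$ for all $j$, where
$$\xi=X^\top\varepsilon-\Sigma J(J^\top\Sigma J)^{-1}J^\top X^\top\varepsilon .$$
Note that $G_j(A_j)=0$ and $\xi(A_j)=0$. The covariance matrix of $\hat v$ is $\sigma^2(J^\top\Sigma J)^{-1}$, and the variance of $x^\top\xi$ is $\min_v(x-Jv)^\top\Sigma(x-Jv)$. So both covariance matrices lie between $\theta^{-2}$ and $\theta^2$ times their values for an orthogonal design.

If $\kappa=+\infty$, then $P\leqslant1/2$ as before. Otherwise, since $\varphi_{G_j}$ is convex, adding an independent centered Gaussian vector does not decrease its mean. Thus $Y_j=\varphi_{G_j}(\xi_{A_j})$ has mean in $[W(G_j)/\theta,\theta W(G_j)]$, and it is a $\theta\iota(G_j)$-Lipschitz function of $\varepsilon$. With these bounds, the arguments for sufficiency and necessity in Appendix~\ref{app:main} apply unchanged.
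\end{proof}

\end{document}
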